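# Auditing Experts Who Remember

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit for human expertise asks whether a forecaster can tell apart cases whose recorded features are identical. Existing audits treat the cases as independent, but forecasters learn how their earlier cases turned out. We ask whether an algorithm with the same feedback, and no private information, can pass.

It can, against every test which ignores the order of the cases. We construct an online algorithm whose unordered record on up to $K$ identical cases has *exactly* the law of the record of a privately informed expert. The largest skill which can be forged in this way is of order $(\log K)/K$. With $N$ feature profiles and $n\ge N\log N$ cases, the smallest skill detectable without the order is, up to constants,
$$\log\log N\,\sqrt{\frac{N}{n\log N}}.$$
With the order, a sign test is exactly valid against every online algorithm and attains the rate $n^{-1/2}$. The gap is also polynomial for continuous features in dimension $d\ge3$.

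## 1 Introduction

Alur et al. (2023) propose to audit a human forecaster by testing whether the forecast $\hat Y$ is independent of the outcome $Y$ given the recorded features $X$. Their **ExpertTest** pairs similar cases and checks whether swapping the forecasts within pairs raises the loss. A rejection is read as evidence that the forecaster knows something which no algorithm could extract from the data.

This reading rests on the assumption that the triples $(X,Y,\hat Y)$ are i.i.d. A physician, however, sees patients in sequence and hears what became of them. Even when the patients are i.i.d., her decisions need not be. Past outcomes are part of the record, so reacting to them is something an algorithm can do too. This leads to the following question:

> *Can an algorithm which remembers past outcomes pass an audit for human expertise, and what does it take to stop it?*

**An illustration: passing the audit by the gambler's fallacy.** Suppose each feature profile occurs twice and all outcomes are independent fair coins. On the first occurrence, an algorithm guesses at random. On the second, it predicts the opposite of the first outcome. Each forecast is right with probability exactly $1/2$.

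A swap changes the 0/1 loss only if the two outcomes differ and the two forecasts differ. When the outcomes differ, the second forecast is right. If the forecasts also differ, the first is right too. So about a quarter of the swaps raise the loss and none lowers it, and ExpertTest rejects with probability tending to one.

This algorithm is crude, and a more careful look at the same data would expose it. Our main result is that a better algorithm leaves no trace in the unordered data.

**Contributions.** We enlarge the null hypothesis to include all online algorithms, and we determine what can be detected with and without the order of the cases.

- We construct exact forgeries of expertise and show that their size is optimal (Theorem 2).
- We find the minimax detection rate of tests which ignore the order, including its iterated logarithm (Theorem 3). This class contains ExpertTest with ties broken at random, as well as the later local permutation tests of Chen et al. (2026).
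- Under the smoothness condition of Alur et al., we show that the rate without the order is $n^{-1/d}$ up to a logarithm, while $n^{-2/(d+2)}$ is attainable with it (Theorems 1 and 4).

That feedback biases within-group comparisons is classical (Nickell, 1981). Our test for ordered data adapts the classical remedy (Arellano and Bond, 1991). To our knowledge, the forgery and the limits for *all* tests on unordered data are new.

**Organization.** Section 2 sets up the problem, and Section 3 describes the test for ordered data. Section 4 states the results, and Section 5 discusses them. Related work is in Appendix A and the proofs are in Appendices B–F.

## 2 Setup and question of interest

Cases $(X_i,Y_i)\in\mathcal X\times\{0,1\}$, $i\in[n]$, are drawn i.i.d. from an unknown population. The function $p(x)=\mathbb P(Y=1\mid X=x)$ is arbitrary. Each case receives a forecast $\hat Y_i\in\{0,1\}$.

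An *online algorithm* chooses a function $g_i:\mathcal X\to[0,1]$ from the earlier triples and its own independent randomness. It then draws $\hat Y_i\sim\mathrm{Bernoulli}(g_i(X_i))$ with a fresh coin. Like the Bayes predictor, it may be tailored to the population. Our null hypothesis is
$$H_0^{\rm on}:\quad\text{the forecasts are made by an online algorithm.}$$
The null $Y\perp\!\!\!\perp\hat Y\mid X$ of Alur et al. is the case in which all the $g_i$ equal one fixed function.

An *expert* produces i.i.d. triples with $\mathrm{cov}(x):=\mathrm{Cov}(Y,\hat Y\mid X=x)\ge0$ for all $x$. The expert's *skill* is $\mathbb E\,\mathrm{cov}(X)$. This is the signal which ExpertTest uses: for two cases with features $x$, a swap is more likely to raise the loss than to lower it by exactly $2\,\mathrm{cov}(x)$.

We study two models.

- **Discrete model.** Here $\mathcal X=[N]$, and the law of $X$ is arbitrary.
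- **Smooth model.** Here $X$ is uniform on $[0,1]^d$ with $d\ge3$. Every forecasting rule $g$ obeys the condition of Alur et al. with a known constant $C_0>0$: $g(x)\le(1+C_0\|x-x'\|_2)\,g(x')$, and likewise for $1-g$. This applies to each $g_i$ and to an expert's $g(x)=\mathbb P(\hat Y=1\mid X=x)$. Such rules are $C_0$-Lipschitz.

Fix $\alpha\in(0,1)$. A test is *valid* if it rejects with probability at most $\alpha$ for every population and online algorithm in the model. It is *order-blind* if it depends only on the multiset of triples and on independent randomness.

A sequence of tests *detects* skill $\varepsilon$ if its power tends to one uniformly over experts with skill at least $\varepsilon$. Skill $\varepsilon$ is *invisible without the order* if every valid order-blind test has power at most $\alpha+o(1)$ against some expert with skill at least $\varepsilon$.

**Goal.** Find the smallest skill which a valid test can detect, with and without the order.

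Throughout, $c$ and $C$ denote positive absolute constants whose values may change. In the smooth model they may depend on $d$ and $C_0$.

## 3 ForwardTest: a test for expertise under feedback

In the illustration, the later forecast in each pair depends on the earlier outcome. The earlier forecast is made before either outcome is known, so we score only that one.

**ForwardTest.** Fix a finite partition of $\mathcal X$ into cells, and let $\omega$ bound the oscillation of every forecasting rule on every cell. In the discrete model the cells are the profiles and $\omega=0$. In the smooth model they are cubes of side $1/m$, where $m=\lceil n^{2/(d+2)}\rceil$, and $\omega=C_0\sqrt d/m$.

1. Within each cell, pair the first arrival with the second, the third with the fourth, and so on.
2. Keep the $L$ pairs whose two outcomes differ.
3. Let $W$ be the number of kept pairs whose *earlier* forecast was right, minus the number in which it was wrong.
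4. Reject if $W>\omega L+\sqrt{2L\log(1/\alpha)}$.

## 4 Results

We begin with what is possible when the order is known.

**Theorem 1 (Validity and power of ForwardTest).** *ForwardTest is valid in both models. In the discrete model, under $H_0^{\rm on}$ and given $L$, the count $(W+L)/2$ is exactly $\mathrm{Bin}(L,1/2)$. The test detects skill $\varepsilon$ whenever*
$$\varepsilon\gg n^{-1/2}+N^{1/2}n^{-3/4}\quad\text{(discrete model)},\qquad \varepsilon\gg n^{-2/(d+2)}\quad\text{(smooth model)}.$$

For $n\ge N$ this is the parametric rate, which cannot be improved even with one profile and no feedback.

Now suppose that the order is lost. What remains of the cases with a given profile is their $2\times2$ table of forecasts against outcomes.

**Theorem 2 (Perfect forgery).** *Consider a single profile, and let $K\ge2$.*

*(a) There is a random expert with mean skill at least $c(\log K)/K$, and there are online algorithms $(\mathcal A_p)_{p\in[0,1]}$, with the following property. Draw $p$ uniformly and run $\mathcal A_p$ on $\mathrm{Bernoulli}(p)$ outcomes. For every $t\le K$, its table after $t$ cases has the same law as the expert's table after $t$ cases.*

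*(b) Conversely, suppose that a random expert and some mixture of populations and online algorithms give the same law to the table after $K$ cases. Then the expert's mean skill is at most $C(\log K)/K$.*

The forger does not need to know how many cases will arrive. It can therefore be run on all profiles at once, which gives the lower bounds in our main result.

**Theorem 3 (The cost of losing the order).** *In the discrete model, let $N\to\infty$ and put*
$$r=\log\log N\,\sqrt{\frac{N}{n\log N}}.$$

*(a) If $n\ge N\log N$, then skill $cr$ is invisible without the order.*

*(b) If $n\ge N\log N$, then a valid order-blind test detects skill $14r$.*

*(c) If $K\ge2$ is fixed and $n\le N^{1-1/K}$, then skill $c(\log K)/K$ is invisible without the order.*

*Parts (a) and (c) hold even if $X$ is known to be uniform.*

Thus, in the range of (a) and (b), detecting skill $\varepsilon$ takes on the order of
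$$\frac1{\varepsilon^2}\ \text{ ordered cases},\qquad\text{but}\qquad \frac{N(\log\log N)^2}{\varepsilon^2\log N}\ \text{ unordered cases}.$$
Neither obstacle affects the rate alone. Theorem 1 handles feedback when the order is known. If the triples are i.i.d., one can put them in a random order and apply the same test.

Part (c) covers smaller samples. At $n=N^{3/4}$, ForwardTest detects skill which tends to zero, while a constant amount of skill is invisible without the order.

One might hope that a forecaster who is smooth in $x$ cannot react sharply enough to individual cases for any of this to matter. The gap nevertheless persists.

**Theorem 4 (Smooth forecasters).** *In the smooth model, skill $n^{-1/d}/\log n$ is invisible without the order. A valid order-blind test detects every skill $\varepsilon\gg n^{-1/d}$.*

Since $2/(d+2)>1/d$ for $d\ge3$, ForwardTest beats every valid order-blind test by a power of $n$.

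## 5 Discussion and limitations

The order of the cases carries no information under an i.i.d. model, and dates are often removed when records are de-identified. Once the forecaster receives feedback, the order can be worth a factor of nearly $N$ in sample size. An auditor should ask for it. In the discrete model, the order within each profile is enough.

Our results do not contradict those of Alur et al., which assume i.i.d. triples. We have not reanalyzed their clinical data, and we do not suggest that physicians behave like our forger. The theorems describe what a rejection can establish without an assumption about feedback.

We treat only binary outcomes and forecasts, and a population which does not drift. Our power guarantees concern experts whose conditional covariance is nowhere negative. The constants are not optimized. Theorem 4 leaves a logarithmic gap, and we do not determine the exact order-blind rate for $n<N\log N$.

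## References

- Alur, R., Laine, L., Li, D. K., Raghavan, M., Shah, D., and Shung, D. (2023). Auditing for human expertise. arXiv:2306.01646.
- Alur, R., Raghavan, M., and Shah, D. (2024). Human expertise in algorithmic prediction. arXiv:2402.00793.
- Arellano, M. and Bond, S. (1991). Some tests of specification for panel data. *Review of Economic Studies*, 58.
- Bonhomme, S., Dano, K., and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.
- Bonhomme, S., Dano, K., and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
- Chen, D., Hore, R., and Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40.
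- Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. *Biometrika*, 85.
- Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27.
- Kim, I., Neykov, M., Balakrishnan, S., and Wasserman, L. (2022). Local permutation tests for conditional independence. *Annals of Statistics*, 50.
- Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
- Mikusheva, A. and Sølvsten, M. (2025). Linear regression with weak exogeneity. *Quantitative Economics*, 16.
- Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, 49.
- Nie, X., Tian, X., Taylor, J., and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. arXiv:1708.01977.
- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41.
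- Sandroni, A. (2003). The reproducible properties of correct forecasts. *International Journal of Game Theory*, 32.
- Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

## A Additional related work

**Audits and conditional independence.** Alur et al. (2024) extend the original audit to sets of cases which a class of predictors cannot distinguish. Kim et al. (2022) and Chen et al. (2026) give validity and power guarantees for local permutation tests. These works assume i.i.d. triples. Chen et al. explicitly require statistics which ignore the order within bins, so their tests are order-blind whenever the bins are chosen from the feature values.

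**Feedback.** Profiles play the role of the units in a panel with fixed effects, and forecasts play the role of a predetermined regressor. Mikusheva and Sølvsten (2025) study and correct the resulting bias in regressions with many controls. The closest work is that of Bonhomme et al. (2023, 2025), who show that feedback can destroy point identification in binary panels and characterize the moment conditions which are robust to it. Nie et al. (2018) and Lin et al. (2023) study bias and minimax error under adaptive sampling. In all of this work the analyst observes the order.

**Manipulating tests.** Foster and Vohra (1998) and Sandroni (2003) show that an ignorant forecaster can pass tests of whether probability forecasts are correct. Our question concerns private information, and here the possibility of manipulation depends on whether the order is recorded.

**Techniques.** Matching two priors on a large alphabet is a standard route to lower bounds; see Wu and Yang (2016). Here one side of the match must be realized by a sequential strategy. We describe strategies by their occupation measures, as is usual for Markov decision processes, and perturb them by an explicit circulation. The upper bound uses the method of mixtures (Robbins, 1970).

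## B Proof of Theorem 1

**Validity.** Condition on the cells of all the cases and on which pairs have different outcomes. Distinct pairs remain independent. List the kept pairs by their earlier indices $i_1<\dots<i_L$.

Fix $l$. Condition further on the algorithm's private randomness, and on all cases and forecast coins outside the kept pairs $l,\dots,L$. This determines $g=g_{i_l}$ and the scores of the first $l-1$ kept pairs. The outcome $Y_{i_l}$ is still a fair coin. Given that it equals $y$, the features $X_{i_l}$ have the law of $X$ given the cell and $Y=y$. So the earlier forecast is right with probability
$$\tfrac12+\tfrac12\big(\mathbb E[g(X)\mid\text{cell},Y=1]-\mathbb E[g(X)\mid\text{cell},Y=0]\big).$$
This is within $\omega/2$ of $1/2$. The Azuma–Hoeffding inequality gives validity, and $\omega=0$ gives the binomial law.

**Power.** Summing over all pairs $i<j$, we have $W=\sum(2\hat Y_i-1)(Y_i-Y_j)$. Let cell $x$ have probability $\pi_x$ and contain $k_x$ cases, and put $\bar c_x=\mathrm{Cov}(Y,\hat Y\mid\text{cell }x)$. For an expert,
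$$\mathbb EW=2\sum_x\bar c_x\,\mathbb E\lfloor k_x/2\rfloor,\qquad \mathbb E\lfloor k_x/2\rfloor\asymp\min(n\pi_x,n^2\pi_x^2).$$

Let $V=\min(n,n^2\max_x\pi_x)$. Given the cells, the variance of $W$ is at most the number of pairs, whose mean is at most $V$. Resampling the cell of one case changes $\mathbb E[W\mid\text{cells}]$ by at most one, and only if the old or the new cell contains another case. The Efron–Stein inequality then gives $\mathrm{Var}\,W\le2V$. Since also $\mathbb EL\le V$, it suffices to show that $\mathbb EW\gg\sqrt V+\omega V$.

In the discrete model, either the profiles with $\pi_x\ge1/n$ or the remaining profiles contribute at least $\varepsilon/2$ to the skill. In the first case $\mathbb EW\ge cn\varepsilon$. In the second, Cauchy–Schwarz over the remaining profiles gives
$$\mathbb EW\ge cn^2\sum(\pi_x\bar c_x)^2\ge cn^2\varepsilon^2/N.$$
Both bounds are $\gg\sqrt n$.

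In the smooth model, $m^d\ge n$ and $V=n^2/m^d\asymp m^2$. The law of total covariance gives $\bar c_x\ge\mathbb E[\mathrm{cov}(X)\mid\text{cell }x]-\omega$. Hence $\mathbb EW\ge cV(\varepsilon-\omega)\gg m\asymp\sqrt V+\omega V$. ∎

## C Proof of Theorem 2

We first describe the expert to be imitated. We then write online algorithms as flows on the set of tables, and add a circulation to the flow of an unskilled forecaster. The proofs of Lemmas 6–8 are deferred to Appendix F.

**Tables.** A table is $z=(z_{ay})_{a,y\in\{0,1\}}$, where $z_{ay}$ counts the cases with forecast $a$ and outcome $y$. Let $e_{ay}$ be the table with one such case. Write
$$t=\sum_{a,y}z_{ay},\qquad M_a=z_{a0}+z_{a1},\qquad S_y=z_{0y}+z_{1y},$$
$$\hat q=M_1/t,\qquad\hat p=S_1/t,\qquad T=z_{11}-M_1S_1/t,$$
with $T=0$ for the empty table. We call $(M_0,M_1,S_0,S_1)$ the margins. If $z_{ay}\ge1$ and $t\ge2$, the update formula for a sample covariance gives
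$$T(z)-T(z-e_{ay})=\tfrac t{t-1}(a-\hat q)(y-\hat p),\qquad\text{where }\ \tfrac t{t-1}|a-\hat q|\le1.\tag{1}$$
For $t=1$ the difference is zero. So removing a case changes $T$ by at most one.

We use the following fact (Vatutin and Mikhailov, 1982): a hypergeometric variable with population size $t$ is distributed as a sum of at most $t$ independent Bernoulli variables.

**The expert.** For $p\in[0,1]$ write $p_1=p$ and $p_0=1-p$, and similarly for $q$. For $s\in[0,1/2]$, define a law for $(\hat Y,Y)$ by
$$G^s_{ay}=q_ap_y\big(1+s(a-q)(y-p)\big)=q_ap_y+(-1)^{a+y}s\,p_0p_1q_0q_1.$$
Its covariance is $s\,p_0p_1q_0q_1$. Let $\mathrm{Mult}(z;G)$ be the multinomial probability of $z$ in $t$ draws from $G$, and put
$$Q^s(z)=\int_0^1\!\!\int_0^1\mathrm{Mult}(z;G^s)\,dp\,dq.$$
The *$\sigma$-expert* has independent uniform $p$ and $q$. Independently, it has $s=\sigma$ with probability $\eta$ and $s=0$ otherwise, where $\eta\in(0,1]$ is an absolute constant fixed below. Its mean skill is $\eta\sigma/36$, and its tables have law $(1-\eta)Q^0+\eta Q^\sigma$.

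**Lemma 5 (Forgery).** *Let $K,\tau\ge1$ and $0<\sigma\le1/2$ satisfy*
$$\sigma\sqrt{K+1}\;e^{2\sigma\tau}\le1.\tag{2}$$
*There are online algorithms $\mathcal A_p$ such that, for uniform $p$ and every $t\le K$, the table after $t$ cases is within total variation distance $Ce^{-(\tau-1)^2/K}$ of that of the $\sigma$-expert. If $\tau\ge K$, the distance is zero.*

Part (a) of the theorem follows by taking $\tau=K$ and $\sigma=(\log K)/(8K)$. The left side of (2) is then at most $\sqrt2\,(\log K)/(8K^{1/4})<1$. The next three steps prove the lemma.

**Algorithms as flows.** Fix $p$. Extend functions on tables by zero to arrays with a negative entry, and define the commuting operators
$$(A_af)(z)=\sum_yp_y\,f(z-e_{ay}).$$
Suppose that, on tables of size at most $K$, the functions $F_0,F_1$ are nonnegative and satisfy
$$(1-A_0)F_0+(1-A_1)F_1=\mathbb 1\{z=0\}.\tag{3}$$
Consider the algorithm which, at table $z$, forecasts $a$ with probability $F_a(z)/(F_0(z)+F_1(z))$. It flips a fair coin if the denominator vanishes or if it has already seen $K$ cases. By induction on $t\le K$, its table after $t$ cases has law $F_0+F_1$.

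Let
$$b_p(z)=\binom{M_0}{z_{01}}\binom{M_1}{z_{11}}p^{S_1}(1-p)^{S_0},\qquad F_a^\circ(z)=\frac{M_a+1}{(t+1)(t+2)}\,b_p(z).$$
For $M_a\ge1$ we have
$$p_y\,b_p(z-e_{ay})=\frac{z_{ay}}{M_a}\,b_p(z).\tag{4}$$
Hence $A_aF^\circ_a=M_ab_p/(t(t+1))$ for $t\ge1$, while $F_0^\circ+F_1^\circ=b_p/(t+1)$. So $F^\circ$ solves (3). Evaluating the Beta integral in $q$ shows that $\int(F_0^\circ+F_1^\circ)\,dp=Q^0$.

For *any* function $\Psi$, put
$$\Phi_1=(1-A_0)\Psi,\qquad\Phi_0=-(1-A_1)\Psi.\tag{5}$$
Since $A_0$ and $A_1$ commute, $F_a=F_a^\circ+\eta\Phi_a$ also solves (3). The sum $F_0+F_1$ changes by $\eta(A_1-A_0)\Psi$.

**Matching the expert.** Define
$$R(z)=(t+1)\int_0^\sigma\!\!\int_0^1\!\!\int_0^1p_0p_1q_0q_1\,\mathrm{Mult}(z;G^s)\,dp\,dq\,ds.$$
Differentiating the multinomial probability in $s$ gives
$$Q^\sigma(z)-Q^0(z)=\sum_{a,y}(-1)^{a+y}R(z-e_{ay}).$$
Comparing this with the definition of $A_1-A_0$, we see that
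$$\int\Psi\,dp=0\ \text{ and }\ \int p\,\Psi\,dp=R\quad\Longrightarrow\quad\int(A_1-A_0)\Psi\,dp=Q^\sigma-Q^0.\tag{6}$$

We now build such a $\Psi$. As a function of $p$, $b_p(z)$ is proportional to the density of $\mathrm{Beta}(S_1+1,S_0+1)$. The distribution function of this law is
$$I_p(z)=\mathbb P\big(\mathrm{Bin}(t+1,p)>S_1\big).$$
Under this law $I_p-\frac12$ has mean zero. Integration by parts and the duplication formula give
$$\gamma(z):=\mathbb E\big[p\,(I_p-\tfrac12)\big]=\frac{B(2S_1+2,2S_0+2)}{(t+2)B(S_1+1,S_0+1)^2}=\frac{w(S_0+1)\,w(S_1+1)}{2\sqrt\pi\,(t+2)\,w(t+2)},\tag{7}$$
where $w(x)=\Gamma(x+\frac12)/\Gamma(x)$.

Let $\mathbb E_z$ denote expectation over independent $u\sim\mathrm{Beta}(M_1+2,M_0+2)$ and $v\sim\mathrm{Beta}(S_1+2,S_0+2)$. Put
$$J_z=\prod_{a,y}\big(1+s(a-u)(y-v)\big)^{z_{ay}},\qquad\ell(z)=\int_0^\sigma\mathbb E_zJ_z\,ds,$$
$$\kappa(z)=\frac{(M_0+1)(M_1+1)(S_0+1)(S_1+1)}{(t+2)^2(t+3)^2\,\gamma(z)}.$$
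Extracting the two Beta normalizing constants from $R$ shows that $R=\kappa\ell\gamma\int b_p\,dp$. For a cutoff $\chi:\mathbb R\to[0,1]$, define
$$\Psi^\chi=b_p\,\kappa\,\ell\,\chi(\sigma T)\,\big(I_p-\tfrac12\big),$$
and let $\Phi_a^\chi$ be given by (5). For $\chi\equiv1$, both conditions in (6) hold.

**Keeping the flow nonnegative.** The main estimate is the following. Its important feature is the sign of $\zeta_1$: the term which can be large only adds flow.

**Lemma 6 (Size of the circulation).** *Let $\chi:\mathbb R\to[0,1]$ be twice differentiable with $|\chi'|,|\chi''|\le10$, and let $\sigma\le1/2$. For every $p$, $a$ and table with $\sigma^2(t+1)\le1$,*
$$\Phi_a^\chi=F_a^\circ\cdot\Big(\zeta_1\,(e^{\sigma T}-1)+\zeta_2\,\sigma\sqrt{t+1}\;e^{2\sigma\max(T,0)}\Big)$$
*for some $\zeta_1\in[0,C]$ and $\zeta_2\in[-C,C]$.*

Choose such a $\chi$ equal to $1$ on $(-\infty,\sigma\tau]$ and to $0$ on $[\sigma\tau+1,\infty)$. Let $t\le K$. If $\sigma T\ge\sigma\tau+2$, then $\Phi_a^\chi=0$ by (1). Otherwise Lemma 6 and (2) give $\Phi_a^\chi\ge-C(1+e^4)F_a^\circ$. Fix $\eta$ so that $\eta C(1+e^4)\le1$. Then $F_a=F_a^\circ+\eta\Phi_a^\chi$ is nonnegative and defines the algorithm $\mathcal A_p$.

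By (6) and linearity in $\chi$,
$$\int(F_0+F_1)\,dp=(1-\eta)Q^0+\eta Q^\sigma-\eta\int\big(\Phi_0^{1-\chi}+\Phi_1^{1-\chi}\big)\,dp.$$
If $\tau\ge K$, the last term vanishes because $T\le K$. In general it vanishes unless $T>\tau-1$. Lemma 6, applied to $1-\chi$, bounds its $\ell_1$ norm on tables of size $t$ by
$$C\,\mathbb E_{Q^0}\big[e^{2\sigma T}\,\mathbb 1\{T>\tau-1\}\big].$$
Under $Q^0$ and given the margins, $T$ is a centered hypergeometric variable. Hoeffding's lemma therefore gives $\mathbb Ee^{4\sigma T}\le e^2$ and $\mathbb P(T>\tau-1)\le e^{-2(\tau-1)^2/K}$. Cauchy–Schwarz completes the proof of Lemma 5.

**The converse.** For $\theta>0$, define the conditional likelihood ratio
$$\Lambda_\theta(z)=\frac{e^{\theta z_{11}}}{\mathbb E\,e^{\theta Z}},$$
where $Z$ is hypergeometric with the margins of $z$.

**Lemma 7 (Online algorithms).** *For any $p$ and any online algorithm, the table after $k\ge1$ cases satisfies $\mathbb E\Lambda_\theta\le4+2\theta\sqrt k$.*

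**Lemma 8 (Experts).** *Consider $k$ i.i.d. pairs $(\hat Y,Y)$ with nonnegative covariance, and write $\bar{\mathbb E}$ for expectation given the margins. Then*
$$0\le\bar{\mathbb E}T\le(1+1/\theta)\log\bar{\mathbb E}\Lambda_\theta,$$
$$\bar{\mathbb E}\Lambda_\theta^2\le e^{\theta^2k/2}(\bar{\mathbb E}\Lambda_\theta)^2,\qquad\bar{\mathbb E}\Lambda_\theta\cdot\bar{\mathbb E}\Lambda_\theta^{-1}\le e^{\theta^2k/4}.$$

A random expert with mean skill $\varepsilon$ has $\mathbb ET=(K-1)\varepsilon$ after $K$ cases. Lemma 8 and Jensen's inequality give $\mathbb E\Lambda_1\ge e^{(K-1)\varepsilon/2}$. If the table can be forged, Lemma 7 gives $\mathbb E\Lambda_1\le4+2\sqrt K$. This proves part (b). ∎

## D Proof of Theorem 3

**The lower bounds.** Let $X$ be uniform on $[N]$, and let $k_x$ count the cases with profile $x$. We compare two mixtures:

- The values $p(x)$ are i.i.d. uniform, and a separate copy of $\mathcal A_{p(x)}$ runs on each profile.
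- Each profile has an independent $\sigma$-expert.

Every component of the first mixture satisfies $H_0^{\rm on}$. In the second, Chebyshev's inequality shows that the skill is at least $\eta\sigma/72$ with probability $1-O(1/N)$.

The unordered data are the $N$ tables. In both mixtures these are independent given the counts. By Lemma 5, the total variation distance between the two laws of the unordered data is at most
$$\mathbb P\big(\max_xk_x>K\big)+CNe^{-(\tau-1)^2/K},\tag{8}$$
and the second term is absent if $\tau\ge K$. If (8) tends to zero, a valid order-blind test has average power at most $\alpha+o(1)$ under the second mixture. Skill $\eta\sigma/72$ is then invisible without the order.

For (a), take
$$K=\lceil6n/N\rceil,\qquad\tau=1+\sqrt{2K\log N},\qquad\sigma=\frac{\log\log N}{8\tau}\asymp r.$$
The left side of (2) is at most $(\log\log N)/(8(\log N)^{1/4})<1$. A Chernoff bound gives $\mathbb P(k_x>K)\le2^{-K}\le N^{-4}$. So (8) is $O(1/N)$.

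For (c), take $\tau=K$ and $\sigma=(\log K)/(8K)$. Then (8) is at most $N(n/N)^{K+1}\le N^{-1/K}$.

**The test.** Let $\xi=\sqrt{\log N}$. Let $\Lambda^{(x)}$ be $\Lambda_\theta$ evaluated on the table of profile $x$, with $\theta=\xi/\sqrt{k_x}$. Set $\Lambda^{(x)}=1$ if $k_x=0$. Reject when
$$\sum_x\Lambda^{(x)}\ge N(4+2\xi)/\alpha.$$
Under $H_0^{\rm on}$, condition on all the features. The forecasts for one profile then come from an online algorithm for that profile, with the other profiles' outcomes serving as private randomness. Lemma 7 and Markov's inequality give validity.

**Its power.** Let the skill be at least $14r$, and let $N$ be large. Write $T_x$ for the value of $T$ on profile $x$, and $\bar{\mathbb E}$ for expectation given the margins of all the tables. Given these margins, the tables are independent.

Since $n\ge N\log N$, we have $N\le\sqrt{nN}/\xi\le nr$. Therefore
$$\mathbb E\sum_xT_x\ge\sum_x(\mathbb Ek_x-1)\,\mathrm{cov}(x)\ge14nr-N/4\ge13nr.$$
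Replacing one case changes $\sum_xT_x$ by at most two, so its variance is at most $2n$ by Efron–Stein. The same bound holds for the variance of $\sum_x\bar{\mathbb E}T_x$. As $nr\gg\sqrt n$, with probability tending to one we have
$$\sum_x\bar{\mathbb E}T_x>12nr.\tag{9}$$
Fix margins satisfying (9), and put $m_x=\bar{\mathbb E}\Lambda^{(x)}\ge1$.

Suppose first that some $m_x\ge N^3$. By Lemma 8 and Markov's inequality, $\Lambda^{(x)}<N^2$ has conditional probability at most $N^2\cdot N^{1/4}/N^3$. So the test rejects with probability tending to one.

Otherwise, let $\mathcal S=\{x:m_x\ge(\log N)^3\}$. Lemma 8 and Cauchy–Schwarz give
$$\sum_x\bar{\mathbb E}T_x\le\sum_x\Big(1+\frac{\sqrt{k_x}}\xi\Big)\log m_x\le3\log\log N\Big(N+\frac{\sqrt{nN}}\xi\Big)+3\log N\Big(|\mathcal S|+\frac{\sqrt{n|\mathcal S|}}\xi\Big).$$
If $|\mathcal S|\le N/\log^2N$, the right side is at most $6(1+\log\log N)\sqrt{nN}/\xi\le12nr$, which contradicts (9). Hence $|\mathcal S|>N/\log^2N$.

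The variables $\Lambda^{(x)}/m_x$ are conditionally independent, with mean one and second moment at most $\sqrt N$. Their sum over $\mathcal S$ is therefore at least $|\mathcal S|/2$, except with probability at most $4\sqrt N/|\mathcal S|=o(1)$. On this event $\sum_x\Lambda^{(x)}\ge\frac12N\log N$, and the test rejects. ∎

## E Proof of Theorem 4

**The lower bound.** Divide $[0,1]^d$ into $N=m^d$ equal cubes, where $m$ is the largest integer with $N\log N\le n$. Then $r\asymp(\log\log n)/\log n$. Use the two mixtures from the proof of Theorem 3(a), with the cubes as profiles. Put
$$\delta(x)=\min(C_0/2,\,1)\cdot\mathrm{dist}(x,\text{ the boundary of its cube})\le\tfrac12.$$
In both mixtures, report each forecast with probability $\delta(X_i)$ and report a fair coin otherwise. The forger updates its tables with the original forecasts.

Every resulting rule has the form $\frac12+\delta(x)(\phi(x)-\frac12)$, where $\phi$ takes values in $[0,1]$ and is constant on cubes. Since $\delta$ vanishes on the boundaries, such a rule is $C_0/4$-Lipschitz. It takes values in $[\frac14,\frac34]$, so it satisfies the smoothness condition.

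In both mixtures, the new unordered data arise from the old by the same randomization. Their total variation distance therefore still tends to zero. The skill is multiplied by $\mathbb E\delta(X)\ge c/m\ge cn^{-1/d}$. So it exceeds $n^{-1/d}/\log n$ with probability tending to one.

**The upper bound.** Now use $N=\lceil n^{1/d}\rceil^d\asymp n$ cubes. Write $i\sim j$ if $X_i$ and $X_j$ share a cube, and write $\bar f$ for the cube-wise average of a function $f$. Consider the order-blind statistic
$$U=\frac1n\sum_i\hat Y_iY_i-\frac N{n(n-1)}\sum_{i\ne j}\mathbb 1\{i\sim j\}\,\hat Y_iY_j.$$
For an expert, let $\varepsilon_0$ be the skill and let $g_i=g$. Under $H_0^{\rm on}$, let $\varepsilon_0=0$. We show that in both cases
$$\mathbb E|U-\varepsilon_0|\le Cn^{-1/d}.$$
The test which rejects when $U>Cn^{-1/d}/\alpha$ then has the stated properties.

Let $U_i$ collect the terms of $U$ whose largest index is $i$. Since $N\asymp n$, we have $\mathbb EU_i^2\le C/n^2$. So $U$ differs by $O(n^{-1/2})$ in $L^1$ from the sum of the conditional means
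$$\mathbb E[U_i\mid\text{past}]=\frac1n\Big(\varepsilon_0+\int g_ip\Big)-\frac1{n(n-1)}\sum_{j<i}\big(\bar g_i(X_j)Y_j+\hat Y_j\,\bar p(X_j)\big).$$

Bounded $C_0$-Lipschitz functions have sup-norm entropy $O(\rho^{-d})$ at scale $\rho$. For $d\ge3$, the standard chaining bound (as in Dudley, 1969) gives
$$\mathbb E\sup_g\Big|\sum_{j<i}\Big(g(X_j)Y_j-\int gp\Big)\Big|\le Cn^{1-1/d}.$$
Also $|\bar g_i-g_i|\le Cn^{-1/d}$. So $\sum_{j<i}\bar g_i(X_j)Y_j$ equals $(i-1)\int g_ip$ up to $O(n^{1-1/d})$ in $L^1$.

Next, $\hat Y_j\bar p(X_j)$ has conditional mean $\int g_j\bar p=\int\bar g_jp=\int g_jp+O(n^{-1/d})$. So $\sum_{j<i}\hat Y_j\bar p(X_j)$ equals $\sum_{j<i}\int g_jp$ up to $O(\sqrt n+n^{1-1/d})$ in $L^1$.

After summing over $i$, the total coefficient of $\int g_ip$ is
$$\frac1n-\frac{(i-1)+(n-i)}{n(n-1)}=0.$$
What remains is $\varepsilon_0+O(n^{-1/d})$. ∎

## F Proofs of auxiliary lemmas

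### Proof of Lemma 6

Fix $z$ and $a$. We estimate $\Phi_{1-a}^\chi=(-1)^a(1-A_a)\Psi^\chi$. Put
$$\lambda=\frac{M_{1-a}+1}{(t+1)(t+2)},\qquad\nu=\sqrt{\frac{(S_0+1)(S_1+1)}{t+1}}\le\sqrt{t+1},\qquad\mu=\int_0^\sigma e^{sT}ds.$$
Then $F_{1-a}^\circ=\lambda b_p$. Treating $T\le0$ and $T>0$ separately gives
$$T\mu=e^{\sigma T}-1,\qquad(1+\sigma|T|)\,\mu\le2\sigma e^{2\sigma\max(T,0)}.\tag{10}$$
Since $w(x)\asymp\sqrt x$ for $x\ge1$, formula (7) gives
$$\kappa\le C\lambda(M_a+1)\nu.\tag{11}$$

**Step 1: bounds on $J_z$.** Let $t\ge1$ and $D=t(u-\hat q)^2+t(v-\hat p)^2$. We claim that
$$\mathbb E\,e^{D/2}\le C\tag{12}$$
whenever $u$ and $v$ are independent Beta variables whose parameters exceed $(M_1,M_0)$ and $(S_1,S_0)$ by amounts in $\{1,2,3\}$. Indeed, $u$ is then the $j$th smallest of $k$ uniform variables, for some $k\ge t$ and $j$ with $|j/k-\hat q|\le3/t$. Hoeffding's inequality gives $\mathbb P(|u-j/k|>x)\le2e^{-2tx^2}$, and $\frac t2(u-\hat q)^2\le t(u-j/k)^2+9$. The same argument applies to $v$.

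We have $\sum_{a',y}z_{a'y}(a'-u)(y-v)=T+t(u-\hat q)(v-\hat p)$. Using $1+x\le e^x$, $s\le1/2$ and $s^2t\le1$, we obtain
$$J_z\le e^{sT}e^{D/4},\qquad|\partial_v\log J_z|\le st|u-\hat q|+2s^2t\le\sqrt D+2,\tag{13}$$
and the same final bound holds for $|\partial_u\log J_z|$. In particular $\ell(z)\le C\mu$, which is also true for $t=0$.

If $M_a=0$, then $T=0$ and $A_a\Psi^\chi(z)=0$. By (11), $|\Psi^\chi|\le C\lambda b_p\,\sigma\sqrt{t+1}$, as required. From now on assume $M_a\ge1$.

**Step 2: a product rule.** Let $y$ be random with probabilities $z_{ay}/M_a$, and write $\mathsf E$ for expectation over $y$. Then
$$\mathsf Ey=\hat p-(-1)^aT/M_a.\tag{14}$$
For a function $f$ on tables, put $\Delta f=f(z)-f(z-e_{ay})$. By (4), $(1-A_a)(b_pf)=b_p\,\mathsf E\Delta f$ at $z$. Write $f\preceq m$ if
$$|f(z)|\le m,\qquad|\Delta f|\le m,\qquad|\mathsf E\Delta f|\le\frac{m(1+\sigma|T|)}{M_a},\qquad\mathsf E(\Delta f)^2\le\frac{m^2}{M_a}.$$
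The identity $\Delta(f_1f_2)=f_1(z)\Delta f_2+f_2(z)\Delta f_1-\Delta f_1\Delta f_2$ and Cauchy–Schwarz show that $f_1\preceq m_1$ and $f_2\preceq m_2$ imply $f_1f_2\preceq3m_1m_2$.

**Step 3: the three factors.**

*The factor $\kappa$.* Use (7) and $w(x+1)/w(x)=1+1/(2x)$. Since $z_{ay}\le\min(M_a,S_y,t)$, removing the case multiplies each factor of $\kappa$ by $1+O(1/z_{ay})$. Hence $|\Delta\kappa|\le C\kappa(z)/z_{ay}$. As $\mathsf E[1/z_{ay}]\le2/M_a$, we get $\kappa\preceq C\kappa(z)$.

*The cutoff.* By (1) and (14), $|\Delta T|\le1$ and $|\mathsf E\Delta T|\le|T|/M_a$. Taylor's theorem gives $\Delta\chi(\sigma T)=\sigma\chi'(\sigma T)\Delta T+O(\sigma^2)$. Since $\sigma^2\le1/M_a$, we get $\chi(\sigma T)\preceq C$.

*The factor $\ell$.* Let $z'=z-e_{ay}$, so that $J_{z'}=J_z/(1+s(a-u)(y-v))$. By (13), the first partial derivatives of $J_{z'}$ are at most $Ce^{sT}e^{D/2}$ in absolute value. Writing $\mathbb E_{j,k}$ for expectation under $\mathrm{Beta}(j,k)$, integration by parts gives
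$$\mathbb E_{j+1,k}f-\mathbb E_{j,k}f=\frac k{(j+k)(j+k+1)}\,\mathbb E_{j+1,k+1}f'.$$
Reflection gives the corresponding identity for the second parameter. Apply these once to $u$ and once to $v$, and use (12). The result is $|\mathbb E_zJ_{z'}-\mathbb E_{z'}J_{z'}|\le Ce^{sT}/t$. Since $s^2\le1/t$, it follows that
$$\mathbb E_zJ_z-\mathbb E_{z'}J_{z'}=s\,\mathbb E_z\big[J_z\,(a-u)(y-v)\big]+O(e^{sT}/t).$$
This is $O(e^{sT}/\sqrt t)$. Moreover $|\mathsf Ey-v|\le|T|/M_a+\sqrt{D/t}$ by (14). So its mean over $y$ is at most, in absolute value,
$$Ce^{sT}\Big(\frac{s|T|}{M_a}+\frac s{\sqrt t}+\frac1t\Big)\le Ce^{sT}\,\frac{1+\sigma|T|}{M_a}.$$
Integrating over $s$ gives $\ell\preceq C\mu$.

Let $h=\kappa\,\ell\,\chi(\sigma T)\ge0$. The product rule and (11) now give
$$h\preceq C\lambda M_a\nu\mu.\tag{15}$$

**Step 4: conclusion.** Let $\beta=\mathbb P(\mathrm{Bin}(t,p)=S_1)$. Conditioning on the last of the $t+1$ trials shows that $\Delta I_p=(p-y)\beta$. Stirling's formula and Pinsker's inequality give $\nu\beta\le Ce^{-2t(p-\hat p)^2}$. Hence
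$$\nu\beta\le C,\qquad\nu\beta\,|p-\hat p|\le C/\sqrt t.\tag{16}$$
Expanding $\mathsf E\Delta\big(h\,(I_p-\frac12)\big)$ and using (14),
$$\Phi_{1-a}^\chi=b_p\left\{\frac{h\beta}{M_a}\,T+(-1)^a\Big(h\beta(p-\hat p)+(I_p-\tfrac12)\,\mathsf E\Delta h-\mathsf E[\Delta h\,\Delta I_p]\Big)\right\}.$$
By (15) and (16), $0\le h\beta/M_a\le C\lambda\mu$. The other three terms are at most, in absolute value,
$$C\lambda\mu M_a/\sqrt t,\qquad C\lambda\nu\mu\,(1+\sigma|T|),\qquad C\lambda\mu\sqrt{M_a}.$$
Each of these is at most $C\lambda\sqrt{t+1}\,(1+\sigma|T|)\mu$. The lemma now follows from (10). ∎

### Proof of Lemma 7

If $S_1\in\{0,k\}$, then $\Lambda_\theta=1$. So assume $0<p<1$, and consider a table with $0<S_1<k$. Let $v_0=\log(p/(1-p))$ and
$$f_\theta(v)=\theta z_{11}+vS_1-M_1\log(1+e^{v+\theta})-M_0\log(1+e^v).$$
This is the log-likelihood of the outcomes when $Y_i$ has log-odds $v+\theta\hat Y_i$. Under an online algorithm, $Y_i$ is $\mathrm{Bernoulli}(p)$ given the past and $\hat Y_i$. So the likelihood ratio is a martingale, and
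$$\mathbb E\,e^{f_\theta(v)-f_0(v_0)}=1\qquad\text{for every fixed }v.\tag{17}$$

Hold the forecasts fixed. Independent outcomes with log-odds $v+\theta\hat Y_i$ sum to $S_1$ with probability $\binom k{S_1}e^{f_\theta(v)}/\Lambda_\theta$. At the maximizer $\hat v$ of $f_\theta$, their sum has mean $S_1$. Theorem 5 of Hoeffding (1956) implies that a sum of $k$ independent Bernoulli variables with integer mean $j$ equals $j$ with probability at least $\mathbb P(\mathrm{Bin}(k,j/k)=j)$. Therefore
$$\log\Lambda_\theta\le\max f_\theta-\max f_0.$$

Let $v^*$ be the point of $[v_0-\theta,v_0]$ closest to $\hat v$. Note that $f_0'(v+\theta)\le f_\theta'(v)\le f_0'(v)$. If $\hat v>v_0$, integrate the upper bound over $[v_0,\hat v]$. If $\hat v<v_0-\theta$, integrate the lower bound over $[\hat v,v_0-\theta]$. In both cases, and trivially when $v^*=\hat v$,
$$\max f_\theta-f_\theta(v^*)\le\max f_0-f_0(v_0).$$
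Thus $\log\Lambda_\theta\le f_\theta(v^*)-f_0(v_0)$.

Since $f_\theta''\ge-k/4$, we have $f_\theta\ge f_\theta(v^*)-1/8$ on an interval of length $k^{-1/2}$ on one side of $v^*$. So for every table,
$$\Lambda_\theta\le1+e^{1/8}\sqrt k\int_{v_0-\theta-k^{-1/2}}^{v_0+k^{-1/2}}e^{f_\theta(v)-f_0(v_0)}\,dv.$$
By (17), $\mathbb E\Lambda_\theta\le1+e^{1/8}(\theta\sqrt k+2)\le4+2\theta\sqrt k$. ∎

### Proof of Lemma 8

Write the hypergeometric variable $Z$ as a sum of at most $k$ independent Bernoulli variables with means $\rho_j$. Given the margins, the law of $z_{11}$ is that of $Z$ reweighted by the odds ratio to the power $Z$. The odds ratio is at least one, because the covariance is nonnegative. If an off-diagonal probability is zero, then $z_{11}$ instead equals the largest possible value of $Z$. In either case, $z_{11}$ is distributed as a sum of independent Bernoulli variables with means $\rho_j'\ge\rho_j$. Hence
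$$\bar{\mathbb E}T=\sum_j(\rho_j'-\rho_j)\ge0,\qquad\log\bar{\mathbb E}\Lambda_\theta=\sum_j\log\frac{1+\rho_j'(e^\theta-1)}{1+\rho_j(e^\theta-1)}.$$
On $[0,1]$, the derivative of $\rho\mapsto\log(1+\rho(e^\theta-1))$ is at least $1-e^{-\theta}\ge\theta/(1+\theta)$. This proves the first claim.

Jensen's inequality and Hoeffding's lemma give
$$1\le\bar{\mathbb E}\,e^{x(z_{11}-\bar{\mathbb E}z_{11})}\le e^{x^2k/8}\qquad\text{for all real }x.$$
Taking $x=2\theta$ and $x=\pm\theta$ proves the other two claims. ∎
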